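# The Sum Rate for Empirical Coordination in the Cascade Multiterminal Network Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Removing the direct link from the triangular multiterminal network leaves the cascade multiterminal network. An encoder observes one i.i.d. source, a relay observes another, and a decoder without side information produces actions. We show that no algorithm approximates the minimum sum rate for empirical coordination in this network to within any fixed number of bits. The input consists of finite alphabets and a rational target distribution, and the result holds even for independent sources. Moreover, no computable sequence of outer bounds always comes within $o(\log|\mathcal Z|)$ bits of the optimum, where $\mathcal Z$ is the action alphabet. Hence there is no single-letter formula with computable cardinality bounds. The same conclusions hold for cascade multiterminal source coding with a zero-one distortion. For correlated sources, approximation within a constant is impossible even if the distortion ignores the relay's source.

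## I. Introduction

Shannon's rate distortion theorem [1] turns an optimization over all blocklengths into an optimization over one letter, and Wyner and Ziv [2] did the same with side information at the decoder. Several networks with a relay have formulas of this kind. Yamamoto [3] solved the cascade with one source. Permuter and Weissman [4] solved cascade and triangular networks in which the encoder and the relay share side information. Chia, Permuter and Weissman [5] added degraded side information at the last terminal. In all three models the encoder knows everything the relay knows. Vasudevan, Tian and Diggavi [6] and Cuff, Su and El Gamal [7] dropped this assumption, and their general inner and outer bounds do not meet.

Empirical coordination, introduced by Cuff, Permuter and Cover [8], prescribes the joint type of the sources and the actions. They found the region of the triangular network when the relay's source is a function of the encoder's source, and they gave bounds for the cascade multiterminal network. Bereyhi, Bahrami, Mirmohseni and Aref [9] combined both models in the triangular multiterminal network (TMN) and bounded its region.

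The cascade looks like the easy part of the TMN. The decoder receives one message, so the relay can simulate it exactly, and no separately produced descriptions have to be aligned. When the action is a function of the two sources, the cascade region is known in single-letter form [7], [10].

Computability has recently become relevant to such questions. Li [11] proved that network coding is undecidable when the network is part of the input. Building on MIP\*=RE [12], the papers [13], [14] showed that a simple optimization over finite permutations is undecidable. Xiao [15] reduced that problem to quantum capacity. Wydaeghe [16] proved uncomputability for large Gaussian networks and reviews related results on channel capacities.

In this paper, we show that the sum rate of the cascade multiterminal network is uncomputable. This settles negatively the search for a computable characterization of the regions in [7] and [8] for this network. It also shows that the TMN is intractable even with no direct link, independent sources and no side information at the decoder.

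We start from the same permutation problem as [15]. Two of our devices also appear there: comparing local tables across edges, and recovering permutations by varying the density of a random sample. The embedding in the cascade is different. The first link commits the relay to certain words, and the second link is cheap only if these words come in pairs that the relay treats consistently.

Section II defines the problem and Section III states the results. Section IV presents the hard examples. Section V contains the proofs.

## II. Problem Definition

Logarithms are to base 2, source and action alphabets are finite, and $[n]=\{1,\dots,n\}$.

Terminals $\mathcal T_X$ and $\mathcal T_Y$ observe $X^n$ and $Y^n$, drawn i.i.d. from $p(x,y)$. A code for the TMN consists of messages $M_1(X^n)$, $M_2(M_1,Y^n)$ and $M_3(X^n)$, where $M_i$ takes at most $2^{nR_i}$ values, and an output $Z^n(M_2,M_3)$ at $\mathcal T_Z$. A *cascade code* has $R_3=0$.

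**Definition 1 (Coordination Sum Rate).** For a target $p=p(x,y)p(z|x,y)$, let $\Sigma(p)$ be the infimum of $R_1+R_2$ over sequences of cascade codes for which the empirical distribution of $(X^n,Y^n,Z^n)$ tends to $p$ in probability.

**Definition 2 (Zero-Distortion Sum Rate).** A *zero-one distortion* is a map $\Delta:\mathcal X\times\mathcal Y\times\mathcal Z\to\{0,1\}$ such that every $(x,y)$ has some $z$ with $\Delta(x,y,z)=0$. Let $\Sigma_\Delta$ be the infimum of $R_1+R_2$ over sequences of cascade codes whose distortion $\frac1n\sum_i\mathbb E\Delta(X_i,Y_i,Z_i)$ tends to zero.

**Definition 3 (Computable Outer Bounds).** A sum rate $\Sigma$ has *computable outer bounds with gap* $\gamma$ on a class of instances if some algorithm, given any instance in the class, prints a sequence of rationals that are all at most $\Sigma$ and have supremum at least $\Sigma-\gamma(|\mathcal Z|)$. An instance includes its alphabets, and its probabilities are rational.

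An algorithm that approximates $\Sigma$ within a constant $c$ gives computable outer bounds with gap $2\lceil c\rceil$.

**Definition 4 (Local Rule).** Let $\mathbb B_r$ be the set of elements of length at most $r$ in the free group on $d$ generators, where $d,r\ge1$. A *local rule* is a nonempty family $\mathcal F$ of subsets of $\mathbb B_r$, each containing the identity $1$. In a right action of the free group on a finite set, a point $i$ is *accepted* if $\{g\in\mathbb B_r:i\cdot g=i\}\in\mathcal F$. The *value* of the rule is the supremum, over finite actions, of the fraction of accepted points.

## III. Main Results

In the first two theorems, $\gamma$ is any nonnegative function with $\gamma(N)=o(\log N)$.

**Theorem 1 (Empirical Coordination).** *The sum rate $\Sigma(p)$ has no computable outer bounds with gap $\gamma$, even on targets with independent $X$ and $Y$. In particular, no algorithm approximates it within any fixed additive constant.*

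**Theorem 2 (Cascade Multiterminal Source Coding).** *The sum rate $\Sigma_\Delta$ has no computable outer bounds with gap $\gamma$, even on instances with independent $X$ and $Y$.*

**Theorem 3 (Side Information at the Relay).** *On instances with correlated sources and a zero-one distortion that depends only on $(x,z)$, the sum rate $\Sigma_\Delta$ has no computable outer bounds with any constant gap.*

*Outline of the proof.* Each source letter has several slots. At each slot $\mathcal T_X$ sees a sparse random set of words. The source $Y$ marks some slots as active, and at each active slot $\mathcal T_Z$ must output a hash of a word in the set. Two sets almost always intersect, so $\mathcal T_X$ can pair the slots and choose one word per pair. If the relay uses the same hash seed at both slots of a pair, it sends one hash instead of two. The allowed seeds make this possible when the pairing is a finite action that satisfies a given local rule. The converse shows that every code with nearly the same sum rate contains such a pairing.

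*Remark 1.* Consider a formula that minimizes a fixed linear combination of entropies subject to marginal and Markov constraints, with computable bounds on the auxiliary alphabets. It minimizes a computable continuous function over a compact semialgebraic set, so it can be evaluated to any accuracy. Hence no such formula is always within a constant of $\Sigma(p)$. This includes multi-letter formulas whose number of letters is computable from the instance.

*Remark 2.* The message $M_3$ can be routed through the relay. So for any constant $c$, the least $R_1+R_2$ in the TMN with $R_3\le c$ is within $2c$ of $\Sigma(p)$, and Theorem 1 applies to it as well.

*Remark 3.* The alphabets in our examples are very large, and the theorems concern algorithms for all instances. We do not exhibit one instance whose sum rate is a noncomputable number.

## IV. Examples

Fix a local rule $(d,r,\mathcal F)$. For an integer $k\ge\max(60,|\mathbb B_r|)$ put
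$$t=k^3,\quad L=k^5,\quad Q=k^7,\quad \rho=\tfrac45,\quad \delta=L2^{-L}.$$
The set of *words* is $\mathcal V=\{0,1\}^{2L}$ and the set of *hashes* is $\mathcal H=\{0,1\}^{L+L/k}$.

### A. Hashing with Independent Sources

The $2d$ generators and inverse generators are called *ports*. A *view* is a map $W:\mathbb B_r\to[Q]$. It is *legal for the name* $J\in[Q]$ if
$$W(1)=J\quad\text{and}\quad\{g:W(g)=J\}\in\mathcal F.$$
Every name has a legal view, and we fix a default one.

If $g$ is a port or the identity, let $W^g$ be the map $x\mapsto W(gx)$ on $\mathbb B_{r-1}$. For each generator $\sigma$ define the *seeds*
$$a_\sigma(W)=(\sigma,W^1,W^\sigma),\qquad a_{\sigma^{-1}}(W)=(\sigma,W^{\sigma^{-1}},W^1).$$
At a given port, legal views for different names have different seeds. The set $\Gamma$ of seeds satisfies $\log|\Gamma|=O(\log k)$.

We use a table $h:\Gamma\times\mathcal V\to\mathcal H$ with four properties.

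- **(H1)** Every fiber $\{v:h(a,v)=z\}$ has at most $2^{L-L/k+1}$ elements.
- **(H2)** Two distinct words have equal hashes under at most four seeds.
- **(H3)** Let $a_1,\dots,a_t$ be distinct seeds, let $1\le b\le2^L$ be an integer, and let $B_1,\dots,B_t\subseteq\mathcal H$ have size at most $b$. Then fewer than $tb$ words $v$ satisfy $h(a_c,v)\in B_c$ for at least $5k$ indices $c$.
- **(H4)** Let $(a_c)_{c\le60}$ and $(a'_c)_{c\le60}$ each be a list of distinct seeds, and let $B\subseteq\mathcal H^2$ with $|B|\le2^{3L/2}$. Call $(v,v')$ a *$B$-pair* if, for every $c\le60$,
$$(a_c,v)\ne(a'_c,v')\quad\text{and}\quad\big(h(a_c,v),h(a'_c,v')\big)\in B.$$
Then some set of at most $2|B|$ words contains a member of every $B$-pair.

Property (H3) is list recovery, and (H4) is in the spirit of non-malleable extractors [17]. Lemma 3 shows that such a table exists for all large $k$. It can be found by exhaustive search, and we skip any $k$ for which there is none.

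The instance is as follows.

- $X=(X_e)_e$ consists of independent random subsets of $\mathcal V$, one per port. Each word belongs to $X_e$ independently with probability $\delta$.
- $Y$ is independent of $X$. It consists of a uniform name $J\in[Q]$ and independent marks that make each port *active* with probability $\rho$.
- $Z=(W,(Z_e)_e)$ consists of a view and one hash per port.
- $\Delta=0$ if and only if $W$ is legal for $J$ and $Z_e\in h(a_e(W),X_e)$ for every active port $e$ with $X_e\ne\emptyset$.

Write $\Sigma_k$ for its zero-distortion sum rate.

### B. A Relay That Holds One Key

Let $K_y$, $y\in\mathcal Y$, be independent uniform strings of $L^2$ bits, independent of $(X,Y)$. The encoder now observes $\tilde X=(X,(K_y)_y)$, and the relay observes $\tilde Y=(Y,K_Y)$. The output is $\tilde Z=(Z,Y',K')$. Its distortion is zero if and only if $K'=K_{Y'}$ and $\Delta(X,Y',Z)=0$. This depends only on $\tilde X$ and $\tilde Z$. Write $\tilde\Sigma_k$ for the zero-distortion sum rate.

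**Proposition 1.** *If some finite action has all its points accepted, then $\Sigma_k$ and $\tilde\Sigma_k-L^2$ are at most $2dL\left(\frac{37}{25}+\frac1k\right)$.*

**Proposition 2.** *If the rule has value less than 1, there is $\eta>0$ such that $\Sigma_k$ and $\tilde\Sigma_k-L^2$ are at least $2dL\left(\frac{37}{25}+\eta\right)$ for all large $k$.*

## V. Proofs

We rely on two published results.

**Lemma 1** ([13, Theorems 7.3 and 7.4], [14, Theorem 2.31]). *An algorithm maps each Turing machine to a local rule with the following properties. If the machine halts, some finite action has all its points accepted. Otherwise the value is less than 1.*

The cited theorems give a finitely supported distribution of tests on the stabilizer of a random point, and we take the conjunction of these tests. If the resulting family is empty, we substitute the rule $\{\{1,\sigma\}\}$ with $d=r=1$, which has value 0.

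**Lemma 2** (Friedgut, Kalai and Naor [18]). *If $f:\{0,1\}^m\to\{0,1\}$ has Fourier weight $\epsilon$ above level one, then $f$ differs from a constant, from some $x_w$, or from some $1-x_w$ on an $O(\epsilon)$ fraction of inputs. The implied constant is absolute.*

We also use the Donsker–Varadhan inequality: for any bounded function $\varphi$,
$$I(U;U')\ge\mathbb E\,\varphi(U,U')-\log\mathbb E_{P_U\times P_{U'}}2^{\varphi}.\tag{1}$$

**Lemma 3.** *For all large $k$, some table satisfies (H1)–(H4).*

*Proof.* Choose the entries independently and uniformly. We show that each property fails with probability $o(1)$.

For (H1), a fiber has mean size $2^{L-L/k}$, so the Chernoff bound and a union bound suffice. Property (H2) fails with probability at most $2^{4L}|\Gamma|^52^{-5L}$.

For (H3), we may take $|B_c|=b$. Each word qualifies independently with probability at most $2^t2^{-5L}$. Summing over the seeds, the sets and $tb$ words, the failure probability is at most $\sum_{b\ge1}(|\Gamma|2^{t-L})^{tb}$.

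For (H4), each of the 60 conditions on $(v,v')$ involves two distinct table entries and shares an entry with at most two other conditions. So 20 conditions involve disjoint entries, and each holds with probability at most $2^{-L/2}$. Pairs with no word in common use disjoint entries. The probability that some lists and some nonempty $B$ admit $b=|B|$ mutually disjoint $B$-pairs is therefore at most
$$|\Gamma|^{120}\sum_{b\ge1}2^{4Lb}\,2^{4Lb}\,2^{-10Lb}=o(1).$$
Otherwise the words in a maximal disjoint family of $B$-pairs form the required set. ∎

At blocklength $n$, a *slot* is a pair $u=(i,e)$ of a coordinate and a port. There are $m=2dn$ slots. We write $X_u$, $Z_u$ and $a_u$ for the set, hash and seed at $u$, and $A$ for the set of active slots.

### A. Proof of Proposition 1

Take an action on $[n]$ with all points accepted. Pair the slot $(i,\sigma)$ with $(i\cdot\sigma,\sigma^{-1})$.

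*Encoding at $\mathcal T_X$.* For each pair $\{u,w\}$ choose $V_u=V_w\in X_u\cap X_w$. The intersection is empty with probability $(1-\delta^2)^{2^{2L}}\le e^{-L^2}$. In that case choose one word from each set, using a fixed word for an empty set. The vector $V$ of all chosen words has $H(V)\le m(L+1)$.

*Encoding at $\mathcal T_Y$.* Put $W_i(g)=J_{i\cdot g}$. This view is legal unless $J_i$ equals the name of another point $i\cdot g$, which has probability at most $|\mathbb B_r|/Q$. In that case use the default view. Put $Z_u=h(a_u,V_u)$ at active slots and a fixed hash elsewhere. The distortion is zero.

Paired slots have the same word and the same seed, except with probability at most $3k^{-6}$. A pair has an active slot with probability $24/25$. Given $Y^n$, the hashes of a pair are described by a flag bit, one hash if some slot is active, and a second hash in the exceptional case. Hence
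$$H(Y^n,Z^n)\le n(7\log k+2d)+\frac m2\left[1+\left(L+\frac Lk\right)\left(\frac{24}{25}+3k^{-6}\right)\right].$$
It follows that $H(V)+H(Y^n,Z^n)\le mL(\frac{37}{25}+\frac1k)$.

Now treat blocks as letters. Compress $V$ almost losslessly on the first link and $(Y^n,Z^n)$ on the second. This bounds $\Sigma_k$. For $\tilde\Sigma_k$ the relay also sends its key, at a cost of $L^2$ bits per coordinate. ∎

### B. The Converse

**Lemma 4.** *Suppose that for infinitely many $k$ the instance of Section IV-A has a blocklength $n$ and maps $M_1(X^n)$ and $Z^n(M_1,Y^n)$ with distortion $o(k^{-3})$ and*
$$H(M_1)+H(Z^n)\le\left(\tfrac{37}{25}+o(1)\right)mL.\tag{2}$$
*Then the rule has value 1.*

The proof occupies this subsection. Limits are taken along these $k$, and no bound on $n$ is assumed. Unless it is fixed, $u$ is an independent uniform slot. "Whp" means with probability $1-o(1)$. We may assume that all views are legal, since replacing illegal ones by defaults does not raise the distortion and changes $H(Z^n)$ by $o(mL)$.

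Write $\imath(U|G)=-\frac1L\log P(U|G)$, evaluated at the realized values. Write $\xi\lesssim\xi'$ if $P(\xi>\xi'+\epsilon)\to0$ for every $\epsilon>0$, and $\xi\approx\xi'$ if this holds in both directions. For any set $\mathcal K$ determined by $G$,
$$P\big(U\in\mathcal K,\ \imath(U|G)\ge x\,\big|\,G\big)\le|\mathcal K|2^{-xL}.\tag{3}$$
Markov's inequality for the ratio $P(U|G)/P(U|G,G')$ gives
$$P\big(\imath(U|G,G')>\imath(U|G)+\epsilon\big)\le2^{-\epsilon L}.\tag{4}$$
By (3), the information densities of words and hashes are $\lesssim2$ and uniformly integrable. For such variables, $\xi\lesssim\xi'$ and $\mathbb E\xi'\le\mathbb E\xi+o(1)$ together imply $\xi\approx\xi'$.

#### Step 1: The first link commits the relay to one word per slot

Fix $u$. Draw $t$ independent copies of $Y^n$ conditioned on $u\in A$, and run the relay on each with the same $M_1$. Let $(a_c,z_c)$ be the seed and hash at $u$ in copy $c$, and let $\Phi_c=\{v:h(a_c,v)=z_c\}$. Define two events:

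- $\mathcal G_u$: the seeds are distinct and $X_u$ meets every $\Phi_c$.
- $\mathcal G'_u$: the event $\mathcal G_u$ holds, and every $v\in X_u$ lies outside at least $15k^2$ of the fibers $\Phi_c$.

Since $t^2/Q\to0$ and the distortion is $o(1/t)$, the average of $P(\mathcal G_u)$ over $u$ tends to 1. Let $\theta$ be the average of $P(\mathcal G'_u)$.

We bound the probabilities of these events when distinct seeds and their hashes are fixed and $X_u$ is drawn afresh. Call a word *heavy* if it lies in at least $5k$ fibers. By (H3) there are fewer than $t$ heavy words. By (H1), the set $X_u$ contains at least $3k$ words of $\bigcup_c\Phi_c$ with probability at most $(2tL2^{-L/k})^{3k}\le2^{-2L}$. Outside that event, the non-heavy words of $X_u$ meet fewer than $15k^2$ fibers. Then $\mathcal G_u$ requires a heavy word in $X_u$, and $\mathcal G'_u$ requires two. So the two probabilities are at most $\beta2^{-L}$ and $\beta2^{-2L}$, where $\beta=2t^2L^2$.

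Apply (1) to $X_u$ and the pair formed by $M_1$ and the copies, with $\varphi=L(\mathbf 1_{\mathcal G_u}+\mathbf 1_{\mathcal G'_u})$. The copies are independent of $X^n$, so
$$I(M_1;X_u)\ge L\big(P(\mathcal G_u)+P(\mathcal G'_u)\big)-\log(1+2\beta).$$
The sets $X_u$ are independent, and summing gives
$$H(M_1)\ge(1+\theta-o(1))\,mL.\tag{5}$$

Let $V_u$ be a word of $X_u$ that maximizes $P(z_1=h(a_1,v)\mid X^n)$, or a fixed word if $X_u=\emptyset$. Thus $V$ is a function of $X^n$. Put $\hat Z_u=h(a_u,V_u)$.

By exchangeability, with probability at least $P(\mathcal G_u\setminus\mathcal G'_u)-90/k$ the seeds are distinct and one word of $X_u$ lies in $\Phi_1\cap\dots\cap\Phi_6$. By (H2), the first five copies determine this word. Given $X^n$, the sixth copy is independent of them. The choice of $V_u$ therefore gives
$$P(Z_u=\hat Z_u\mid u\in A)\ge P(\mathcal G_u\setminus\mathcal G'_u)-90/k.$$

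So the expected number of active slots with $Z_u\ne\hat Z_u$ is at most $(\rho\theta+o(1))m$. Describing these slots and their corrections gives
$$H(\hat Z_A|A)\le H(Z^n)+(\rho\theta+o(1))mL.$$
Since $\rho<1$, (2) and (5) yield
$$H(\hat Z_A|A)\le\left(\tfrac{12}{25}+o(1)\right)mL.\tag{6}$$

We record one consequence of $V_u\in X_u$. Let $\Theta$ be independent of $X^n$, let $G$ be any finite-valued variable, and let $q_u$ be distributions on $\mathcal V$ determined by $(G,\Theta)$. Then
$$\frac{H(G|\Theta)}{mL}\ge\mathbb E\left(1+\frac1L\log q_u(V_u)\right)^+-o(1),\tag{7}$$
uniformly in these choices. Indeed, $H(G|\Theta)\ge\sum_uI(G,\Theta;X_u)$. Apply (1) with $\varphi=\log(1+q_u(X_u)/\delta)$. Under the product measure $\mathbb E2^\varphi=2$, and $\varphi\ge(L-\log L+\log q_u(V_u))^+$ whenever $X_u\ne\emptyset$.

#### Step 2: An unpredictable word has an unpredictable hash

Give the slots independent uniform clocks $\tau_w\in[0,1]$, independent of $X^n$, and put
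$$S_s=\{w:\tau_w\le s\},\qquad A=S_\rho,\qquad T_u=\{w:\tau_w<\tau_u\}.$$
Draw $t$ independent copies of the names. Run the relay on each, this time with the same $X^n$ and the same $A$. Let $a_u^c$ be the seeds in copy $c$, and put $\hat Z^c_u=h(a^c_u,V_u)$.

Let $\Lambda$ consist of $A$ and all these seeds. Then $H(\Lambda)\le m+mt\log|\Gamma|=o(mL)$. For a fixed set $T\not\ni u$ define
$$I_u(T)=\imath(V_u|V_T),\quad I'_u(T)=\imath(V_u|V_T,\Lambda),\quad D^c_u(T)=\imath(\hat Z^c_u|\hat Z^c_T,\Lambda).$$
Given $A$, the clocks are independent of $(X^n,\Lambda)$. So we may substitute a set determined by $\tau$ for $T$, and the result equals the density with $\tau$ added to the conditioning.

By the chain rule in clock order, the expectations of $\mathbf 1_{u\in A}I_u(T_u)$ and $\mathbf 1_{u\in A}I'_u(T_u)$ are $H(V_A|A)/mL$ and $H(V_A|\Lambda)/mL$. They differ by $o(1)$. With (4), this gives
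$$I'_u(T_u)\approx I_u(T_u)\quad\text{on }\{u\in A\}.\tag{8}$$

Now condition on $G=(u,\tau,\Lambda,V_{T_u})$. The seeds $a_u^1,\dots,a_u^t$ are then fixed, and they are distinct whp. Fix $x\in[0,1]$ and $\epsilon>0$. Let $B_c$ be the set of values of $\hat Z^c_u$ with conditional probability at least $2^{-xL}$. By (H3), fewer than $t2^{xL}$ words hash into $B_c$ for $5k$ or more indices $c$. By (3) and the symmetry of the copies, for each $c$,
$$P\big(\imath(\hat Z_u^c|G)\le x,\ I'_u(T_u)\ge x+\epsilon\big)\le\frac{5k}t+t2^{-\epsilon L}+\frac{t^2}Q=o(1).$$
Letting $x$ range over a finite grid gives $\imath(\hat Z_u^c|G)\gtrsim\min(I'_u(T_u),1)$. By (4) and (8),
$$D^c_u(T_u)\gtrsim\min(I_u(T_u),1)\quad\text{on }\{u\in A\}.\tag{9}$$
On the other hand, the chain rule and (6) give
$$\mathbb E\big[\mathbf 1_{u\in A}D^c_u(T_u)\big]=\frac{H(\hat Z^c_A|\Lambda)}{mL}\le\frac{12}{25}+o(1).\tag{10}$$

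#### Step 3: A random sample reveals all or nothing about a word

Define
$$F(s)=\frac{H(V_{S_s}|\tau)}{mL},\qquad C(s)=\int_0^s\mathbb E\min\big(I_u(S_x\setminus u),1\big)\,dx.$$
The chain rule gives $F'(s)=\mathbb EI_u(S_s\setminus u)$. So $F$ is concave, $0\le F'\le2$, and $F'\le2C'+o(1)$. Apply (7) with $G=V_{S_s}$, $\Theta=\tau$ and $q_u$ the posterior of $V_u$. Uniformly in $s$,
$$1-(1-s)C'(s)-o(1)\le F(s)\le2C(s)+o(1).\tag{11}$$

A differential inequality of this type is familiar from submodular maximization [19]. Put $\zeta(s)=2C(s)-1+(1-s)C'(s)$, so that $\zeta\ge-o(1)$. Differentiation verifies
$$1+\frac{2C(s)-1}{(1-s)^2}=\int_0^s\frac{2\zeta(x)}{(1-x)^3}\,dx.$$
By (9) and (10), $C(\rho)\le\frac{12}{25}+o(1)$, so the left side is at most $o(1)$ at $s=\rho$. Hence $\int_0^\rho|\zeta|\to0$, and $2C(s)\to2s-s^2$ uniformly on $[0,\rho]$.

By (11), $F$ has the same limit in $L^1$, and therefore uniformly because it is 2-Lipschitz. In particular,
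$$F(\tfrac12)\to\tfrac34,\qquad F(\tfrac34)\to\tfrac{15}{16}.\tag{12}$$
Since $C(\rho)\to\frac{12}{25}$, (9) and (10) also give
$$D^c_u(T_u)\approx\min(I_u(T_u),1)\quad\text{on }\{u\in A\}.\tag{13}$$

Fix $s\in(0,\rho)$. Concavity gives $F'(s)\to2(1-s)$. By (4), $C'$ is nonincreasing up to a uniform $o(1)$, so $C'(s)\to1-s$. For $I=I_u(S_s\setminus u)$ we conclude that $\mathbb E[2\min(I,1)-I]\to0$. On $[0,2]$ the expression in brackets is the distance from $I$ to $\{0,2\}$. Define
$$f_u(T)=\mathbf 1\{I_u(T\setminus u)<1\},$$
a Boolean function of $T$ determined by $X^n$. We have shown that
$$I_u(S_s\setminus u)\approx2\big(1-f_u(S_s)\big),\qquad P\big(f_u(S_s)=1\big)\to s.\tag{14}$$

#### Step 4: Each word is revealed by one partner

Let $S,S'$ be independent uniform subsets of the slots, independent of $X^n$. Put $\mu_u=P(f_u(S)=1\mid X^n,u)$, so that $\mathbb E\mu_u\to\frac12$. We first show that $\mu_u\approx\frac12$.

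Let $\bar S=S\cup\{w:f_w(S)=1\}$, and define $\bar S'$ in the same way. Put
$$\mathcal D=\bar S\cap\bar S',\qquad G=(\mathcal D,V_{\mathcal D}),\qquad\Theta=(S,S').$$
By (14), all but an expected $o(m)$ words of $V_{\mathcal D}$ lie in lists of size $2^{o(L)}$ determined by $(S,V_S)$. Subsets of the slots cost $m$ bits to describe. Hence $H(G|V_S,\Theta)=o(mL)$, and likewise for $S'$. By (12),
$$H(G|\Theta)\le I(V_S;V_{S'}|\Theta)+o(mL)=\left(\tfrac9{16}+o(1)\right)mL.$$
By (7), $H(G|\Theta)/mL\ge\mathbb E\big(\frac{1+\mu_u}2\big)^2-o(1)$. The mean of $\frac{1+\mu_u}2$ tends to $\frac34$, so its variance tends to zero.

By (4) and (14), whp $f_u(S\cup S')\ge\max(f_u(S),f_u(S'))$. Both sides have mean $\frac34+o(1)$, so they are equal whp. Thus, whp over $(X^n,u)$, the function $f=f_u$ has mean $\frac12+o(1)$ and satisfies this equality with conditional probability $1-o(1)$. For such $f$,
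$$\operatorname{Cov}\big(f(S),f(S\cup S')\big)=\tfrac18+o(1),\qquad\operatorname{Var}f(S\cup S')=\tfrac3{16}+o(1).$$

Let $\omega_l$ be the Fourier weight of $f$ at level $l$. Given $S\cup S'$, the conditional means of the coordinate signs of $S$ are independent random variables with mean 0 and variance $\frac13$. By Cauchy–Schwarz,
$$\sum_{l\ge1}3^{-l}\omega_l=\operatorname{Var}\mathbb E[f(S)\mid S\cup S']\ge\tfrac1{12}-o(1).$$
As $\sum_{l\ge1}\omega_l\le\frac14$, the weight above level one is $o(1)$.

By Lemma 2, $f(S)$ is $o(1)$-close to $\mathbf 1\{w\in S\}$ or to $\mathbf 1\{w\notin S\}$ for some $w$. The second case is impossible. Given $S\cup S'$, we have $w\notin S$ with probability at least $\frac13$, so $f(S)>f(S\cup S')$ would have probability at least $\frac1{12}-o(1)$. Also $w\ne u$, because $f_u$ ignores $u$.

Call $w$ the *partner* $\pi(u)$. In the exceptional cases choose any $\pi(u)\ne u$. The map $\pi$ depends only on $X^n$.

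For each $s\in[\frac12,\frac34]$,
$$f_u(S_s)=\mathbf 1\{\pi(u)\in S_s\}\quad\text{whp}.\tag{15}$$
To see this, note that given $S_s$, each of its members lies in $S_{1/2}$ with probability at least $\frac12$. So by (4) and (14),
$$P\big(f_u(S_s)=0,\ \pi(u)\in S_s\big)\le2P\big(f_u(S_s)=0,\ \pi(u)\in S_{1/2}\big)=o(1).$$
Both sides of (15) have mean $s+o(1)$, which proves it.

Next, for any random set $\mathcal N$ of slots,
$$\mathbb E|\mathcal N|=o(m)\quad\Longrightarrow\quad\pi(u)\notin\mathcal N\ \text{whp}.\tag{16}$$
Take a uniform $S$ independent of $(X^n,\mathcal N)$. The symmetric difference $S\triangle\mathcal N$ is also uniform and independent of $(X^n,\mathcal N)$. Put $G=(V_S,\mathcal N,V_{\mathcal N})$ and $\Theta=S$, so that $H(G|\Theta)\le(\frac34+o(1))mL$.

Let $q_u$ be the average of the two kernels $P(V_u=\cdot\mid V_T)$ evaluated at $T=S$ and at $T=S\triangle\mathcal N$. It is determined by $(G,\Theta)$. By (14) and (15), whp $q_u(V_u)\ge2^{-o(L)}$ whenever $u\in S$ or $\pi(u)\in S\cup\mathcal N$. This event has probability $\frac34+\frac14P(\pi(u)\in\mathcal N)$. Now (7) gives (16).

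#### Step 5: Partners use the same seed

In this step $c$ ranges over $1,\dots,60$. For $u\notin T$, call $(u,T)$ *regular* if the following hold.

- If $\pi(u)\in T$, then $D^c_u(T)\le\frac18$ for all $c$.
- If $\pi(u)\notin T$, then $I'_u(T)\ge\frac{15}8$ and $D^c_u(T)\ge\frac12$ for all $c$.

Regularity of a given pair is determined by $(X^n,\Lambda)$. By (8) and (13)–(15), integrating over the value of $\tau_u$,
$$P\big(\tau_u\in[\tfrac12,\tfrac34]\text{ and }(u,T_u)\text{ is not regular}\big)=o(1).\tag{17}$$

Write $j=\pi(u)$ and consider the event
$$\mathcal E=\big\{\tau_j\in[\tfrac12,\tfrac34],\ \tau_u\in(\tfrac34,\tfrac45],\ \tau_{\pi(j)}>\tfrac34\big\}.$$
On $\mathcal E$, apart from an event of probability $o(1)$, the three pairs
$$(u,T_j),\qquad(u,T_j\cup\{j\}),\qquad(j,T_j)\tag{18}$$
are regular. For the first, swap $\tau_u$ and $\tau_j$. For the second, replace $(\tau_u,\tau_j)$ by $(\tau_j,\tau_u-\frac12)$. For fixed $X^n$, $u$ and names, both maps are measure-preserving injections on $\mathcal E$ that leave $A$ and $\Lambda$ unchanged. They turn the pair in question into $(u,T_u)$ with $\tau_u\in[\frac12,\frac34]$, so (17) applies. The third follows from (17) and (16).

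We now record which hashes become predictable when one more hash is revealed. For every slot $l$, let $\Psi^c_l$ be the set of pairs $(w,z')$ of a slot and a hash such that
$$P(\hat Z^c_w=z'\mid\hat Z^c_{T_l},\Lambda)\le2^{-L/2},\qquad P(\hat Z^c_w=z'\mid\hat Z^c_{T_l\cup\{l\}},\Lambda)\ge2^{-L/8}.$$

For fixed $\tau,\Lambda,w,z'$, these probabilities form a nonnegative martingale in clock order. By Doob's maximal inequality it reaches $2^{-L/8}$ with probability at most $2^{L/8}P(\hat Z^c_w=z'|\Lambda)$. Each further rise from at most $2^{-L/2}$ to that level has conditional probability at most $\frac12$. Summing over $w$ and $z'$,
$$\mathbb E\sum_l|\Psi^c_l|\le2m\,2^{L/8}.\tag{19}$$

Given $G_l=(\tau,\Lambda,V_{T_l})$, the set $\Psi^c_l$ is a function $\Psi^c_l(z)$ of $z=\hat Z^c_l$. Take it to be empty at impossible values of $z$. Define
$$B_{l,w}=\big\{(z,z'):\ (w,z')\in\Psi^c_l(z)\text{ and }|\Psi^c_l(z)|\le2^{L/4}\text{ for some }c\big\}.$$
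Then $\sum_w|B_{l,w}|\le60|\mathcal H|2^{L/4}\le2^{3L/2}$.

Let $\mathcal K_{l,w}$ be the set of words supplied by (H4) for $B_{l,w}$ and the lists $(a^c_l)_c$ and $(a^c_w)_c$. Take it to be empty if either list has a repetition. These sets are determined by $G_l$, and $\sum_w|\mathcal K_{l,w}|\le2^{3L/2+1}$.

Call $l$ *exceptional* if one of the following holds:

1. $|\Psi^c_l|>2^{L/4}$ for some $c$;
2. $I'_l(T_l)\ge\frac{15}8$ and $V_l\in\mathcal K_{l,w}$ for some $w$;
3. $I'_w(T_l)\ge\frac{15}8$ and $V_w\in\mathcal K_{l,w}$ for some $w\notin T_l$.

By (19) and (3), the expected number of exceptional slots is at most $120m2^{-L/8}+4m2^{-3L/8}=o(m)$. By (16), whp $j=\pi(u)$ is not exceptional. The names are independent of $X^n$, so whp the seed lists at $u$ and at $j$ have no repetitions.

Suppose that these two statements hold, that $\mathcal E$ occurs, and that the pairs in (18) are regular. Regularity gives $(u,\hat Z^c_u)\in\Psi^c_j$, and hence $(\hat Z^c_j,\hat Z^c_u)\in B_{j,u}$, for every $c$. It also gives $I'_u(T_j),I'_j(T_j)\ge\frac{15}8$, so neither $V_j$ nor $V_u$ lies in $\mathcal K_{j,u}$. Thus $(V_j,V_u)$ is not a $B_{j,u}$-pair. The only remaining possibility is that $(a^c_j,V_j)=(a^c_u,V_u)$ for some $c$.

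Given $X^n$, $u$, the names and $A$ with $u,j\in A$, the event $\mathcal E$ has probability at least $\frac5{16}\cdot\frac1{16}\cdot\frac1{16}$. Therefore
$$P\big(u,\pi(u)\in A\text{ and }a^c_u\ne a^c_{\pi(u)}\text{ for all }c\le60\big)=o(1).$$
The copies are i.i.d. given $(X^n,u,A)$. By Jensen's inequality, in a single run of the code,
$$P\big(u,\pi(u)\in A\text{ and }a_u\ne a_{\pi(u)}\big)=o(1).\tag{20}$$

#### Step 6: The partners define a finite action

Fix a value of $X^n$ for which (20) holds conditionally. The map $\pi$ is now deterministic, and $Y^n$ keeps its law. Let $\epsilon_u$ be the probability in (20) for the slot $u$. All but $o(m)$ slots have $\epsilon_u<\frac18$; call these *good*.

If $u=(i,\sigma)$ is good, then $\pi(u)$ has port $\sigma^{-1}$. Indeed, a port of another generator never gives the same seed, and the port $\sigma$ at another coordinate gives it only if two names coincide. Either case would force $\epsilon_u\ge\rho^2(1-1/Q)$.

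Two good slots $u\ne u'$ with port $\sigma$ have different partners, since otherwise $\epsilon_u+\epsilon_{u'}\ge\rho^3(1-1/Q)>\frac14$.

So for each generator $\sigma$, the map $\pi$ defines an injection from $n-o(n)$ coordinates into $[n]$. Extend it to a permutation. These permutations define a right action on $[n]$.

Call $\{(i,\sigma),(i\cdot\sigma,\sigma^{-1})\}$ an *edge*. Say that it *fails* if both slots are active and their seeds differ. The expected number of failing edges is $o(n)$.

For a point $i$, consider the edges traversed by reduced words of length at most $r$ starting at $i$. There are at most $|\mathbb B_r|$ of them, and each edge arises in this way from at most $|\mathbb B_r|$ points. With probability at least $\rho^{2|\mathbb B_r|}(1-|\mathbb B_r|/Q)$, all their slots are active and $J_{i\cdot g}\ne J_i$ for every $g\in\mathbb B_r$ with $i\cdot g\ne i$. This probability stays bounded away from zero. Hence, for all but $o(n)$ points $i$, some outcome has these properties with none of these edges failing.

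In that outcome the seeds agree on every such edge. Agreement on the edge from $i'$ through port $e$ gives $W_{i'}(ex)=W_{i'\cdot e}(x)$ for $x\in\mathbb B_{r-1}$. Applying this along a reduced word,
$$W_i(g)=W_{i\cdot g}(1)=J_{i\cdot g}\qquad(g\in\mathbb B_r).$$
So $\{g\in\mathbb B_r:i\cdot g=i\}=\{g:W_i(g)=J_i\}$. This set belongs to $\mathcal F$ because $W_i$ is legal. Thus $n-o(n)$ points are accepted, which proves Lemma 4. ∎

### C. Proof of Proposition 2

A cascade code satisfies $H(M_1)+H(Z^n)\le n(R_1+R_2)$. If the claim for $\Sigma_k$ failed, Lemma 4 would apply along a subsequence, and the value would be 1.

Now suppose that $\tilde\Sigma_k\le L^2+2dL(\frac{37}{25}+o(1))$ along a subsequence. Take a code with sum rate at most $\tilde\Sigma_k+1$ and distortion at most $L^{-2}$. Let $\mathbf K$ denote all the keys.

Apply (1) at each coordinate, with $\varphi=L^2\,\mathbf 1\{K'=K_{Y'}\}$. This gives $I(\tilde Z^n;\mathbf K)\ge n(L^2-2)$. Since $nR_2\ge I(\tilde Z^n;\mathbf K)+H(Z^n|\mathbf K)$,
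$$H(M_1)+H(Z^n|\mathbf K)\le\left(\tfrac{37}{25}+o(1)\right)mL.\tag{21}$$

Given $\tilde Y^n$, the keys that the relay does not hold are independent and uniform. The same argument, conditioned on $\tilde Y^n$, gives
$$H(M_1)\ge\sum_i\Big(L^2\,P\big(Y'_i\ne Y_i,\ K'_i=K_{i,Y'_i}\big)-1\Big).$$
By (21), these probabilities have average $O(1/L)$. Hence $Z^n$ has distortion $O(k^{-5})$ for the instance of Section IV-A.

The keys are independent of $(X^n,Y^n)$. For each value of $\mathbf K$, the message $M_1$ is a function of $X^n$, and $Z^n$ is a function of $(M_1,Y^n)$. By averaging, some value of $\mathbf K$ gives maps with
$$\frac{H(M_1)+H(Z^n)}{mL}+k^4\cdot(\text{distortion})\le\frac{37}{25}+o(1).$$
Lemma 4 again gives value 1, a contradiction. ∎

### D. Proofs of the Theorems

*Theorems 2 and 3.* Suppose computable outer bounds exist in Theorem 2. Given a Turing machine, form its rule by Lemma 1. Simulate the machine, and in parallel enumerate the outer bounds on all the numbers $\Sigma_k$. Declare that the machine does not halt if a bound for some $k$ exceeds $2dL(\frac{37}{25}+\frac1k)$.

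By Proposition 1 this declaration is never wrong. If the machine does not halt, Proposition 2 shows that the declaration is eventually made, because $\log|\mathcal Z|=\Theta(L)$ and so $\gamma(|\mathcal Z|)=o(L)$. This decides the halting problem, which is impossible. For Theorem 3, use $\tilde\Sigma_k$ and add $L^2$ to the threshold. ∎

*Theorem 1.* Given sources and a zero-one distortion $\Delta$, choose an integer $D>|\mathcal Z|$ such that $\lambda=|\mathcal Z|/D$ satisfies $\lambda\log(|\mathcal X||\mathcal Z|)\le1$. Let $\mathcal P$ be the finite set of targets whose conditional probabilities are multiples of $1/D$ and vanish where $\Delta=1$. We claim that
$$\Sigma_\Delta\le\min_{q\in\mathcal P}\Sigma(q)\le\Sigma_\Delta+1.\tag{22}$$

The first inequality is immediate. For the second, take codes with rates $(R_1,R_2)$ and vanishing distortion. Along a subsequence, their expected empirical distributions converge to a target $p$ supported on $\{\Delta=0\}$. Repeating each code over many independent blocks achieves $p$ at the same rates.

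Round each $(1-\lambda)p(z|x,y)$ up to a multiple of $1/D$, and put the remaining mass on an allowed output. This gives $q\in\mathcal P$ with $q=(1-\lambda)p+\lambda p'$ for some target $p'$. Every target is achievable at rates $(\log|\mathcal X|,\log|\mathcal Z|)$, since the relay can then learn $X^n$ and choose $Z^n$ freely. Time sharing gives $\Sigma(q)\le R_1+R_2+1$, which proves (22).

By (22), computable outer bounds for $\Sigma(p)$ with gap $\gamma$ give computable outer bounds for $\Sigma_\Delta$ with gap $\gamma+1$, on the same sources. This contradicts Theorem 2. ∎

## VI. Conclusion

For arbitrary finite alphabets, the minimum sum rate of the cascade multiterminal network cannot be approximated within any constant, either for empirical coordination or for source coding. This holds for independent sources. For source coding it also holds when the relay's source is only side information about the encoder's source. A computable solution of the cascade, or of the triangular network, must therefore restrict the sources or the target. Our construction does not decide the case of a bounded relay alphabet, which includes the binary rate distortion example of [9].
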